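# Revenue Sharing and Net Neutrality: A Short Proof of the Regime Comparison for Logarithmic Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** Content Providers (CPs) can induce an Internet Service Provider (ISP) to invest by promising it a share of their revenue. Malik, Hanawal, Hayel and Nair model this with linear contracts, logarithmic demand and linear effort costs. They compare a neutral regime, in which all CPs receive the same effort, with a non-neutral one. We give a short proof of their comparison theorem: for two or more identical CPs whose revenue rate exceeds the unit cost, neutrality strictly lowers the average revenue share, the effort and every player's expected surplus. The proof compares two first-order conditions without solving them, so the Lambert W function is not needed. The same equation gives their theorem on the number of CPs. For any two or more CPs with positive rates, at least one of them above the unit cost, we also prove that neutrality strictly lowers the expected surplus of the dominant CP, that of the ISP, and social utility. The original paper supports the last two claims mainly by numerical evidence for two CPs.

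## I. Introduction

Better access networks raise the demand for content. The ISP pays for the improvement, while the additional revenue goes to the CPs, so both sides have a reason to share that revenue. Malik, Hanawal, Hayel and Nair [1] study such agreements as a moral hazard problem, with the CPs as principals and the ISP as their common agent. They ask who gains when the ISP must give every CP the same effort.

Their central result [1, Theorem 3] is that, when the CPs are identical and investment is worthwhile, every player loses. Its proof expresses both equilibria through the Lambert W function, differentiates the ratio of the two expressions, and evaluates a boundary limit. Their result on the number of CPs [1, Theorem 4] also uses a second derivative and an asymptotic expansion of such an expression. For two unequal CPs, the arguments in [1] about the dominant CP and the ISP cover sufficiently unequal rates. The remaining cases, and social utility, are treated numerically.

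We work directly with the first-order condition. Take $n$ identical CPs with revenue rate $r$, let the unit cost be $1$, and let $x$ be one plus the effort. At an equilibrium with positive effort,

$$x+x\log x=r\quad\text{(non-neutral)},\qquad x+nx\log x=r\quad\text{(neutral)}.$$

The second equation has the smaller root, and the comparison theorem follows from this fact. Within the model of Section II, our contributions are the following.

- For identical CPs whose rate exceeds the unit cost, we prove all parts of [1, Theorems 3 and 4], with strict inequalities, using only one-variable calculus. No result of [1] is assumed.
- In the same setting, we show that the ISP's surplus at the neutral equilibrium with positive effort is unimodal in the number of CPs.
- For $n\ge2$ CPs with positive rates, the largest above the unit cost, we prove that the dominant CP, the CPs in total and the ISP all have strictly higher expected surplus without neutrality. This holds for every pure equilibrium.

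Section II sets out the model. Sections III and IV treat the symmetric and asymmetric cases, and Section V concludes. The proofs are collected in the appendix.

### A. Related works

The model and the statements we reprove are due to [1]. The first-order condition appears there as an intermediate step. So does the observation that a symmetric CP's surplus is the same function of its share in both regimes. A later journal paper by the same authors is [2]. We have not had access to its full text, so our comparisons of proofs, and all theorem numbers, refer to [1]. The follow-up [3] treats one CP and several ISPs, again through the Lambert W function.

Neutral effort is a public good for the CPs. The threshold rule in Lemma 1 is of the kind known from Bergstrom, Blume and Varian [4]. Writing each contribution as a function of the aggregate is the replacement function method of Cornes and Hartley [5]. In a common agency model with homogeneous costs, Zuo [6] likewise reads free riding off a coefficient that grows with the number of principals. Our comparison of ISP surplus for unequal CPs uses the standard supporting-line proof of Jensen's inequality.

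## II. Problem Description

One ISP serves $\mathrm{CP}_1,\dots,\mathrm{CP}_n$. An effort $a_i\ge0$ on behalf of $\mathrm{CP}_i$ costs the ISP $ca_i$ and brings that CP the expected revenue $r_i\log(1+a_i)$. Here $c>0$ and $r_i>0$.

We measure money in units of $c$. Thus $c=1$, and our $r_i$ is the ratio $r_i/c$ of [1]. This leaves shares and efforts unchanged and divides every surplus by $c$.

### A. Utilities and Linear Contracts

The CPs simultaneously choose the shares $\beta_i\in[0,1]$ of their revenues that go to the ISP. We call $p_i=\beta_ir_i\in[0,r_i]$ the *offer* of $\mathrm{CP}_i$. The expected surpluses are

$$U_i=(r_i-p_i)\log(1+a_i),\qquad U_{\rm ISP}=\sum_i\big(p_i\log(1+a_i)-a_i\big),$$

and social utility is $SU=U_{\rm ISP}+\sum_iU_i$. After seeing the offers, the ISP chooses its efforts to maximize $U_{\rm ISP}$. An *equilibrium* is a pure Nash equilibrium of the resulting game among the CPs.

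This is the game analyzed in [1]. That paper starts from noisy demand and a risk-averse ISP, but the noise does not affect the choice of effort. It then drops the participation constraint and compares expected surpluses, as we do.

### B. Neutral vs Non-neutral regime

In the *neutral* regime (superscript $N$), all efforts equal one number $a$. The ISP maximizes $n(\bar p\log(1+a)-a)$, where $\bar p$ is the average offer. The resulting *level* $x=1+a$ and the surpluses are

$$x=\max(\bar p,1),\qquad U_i=(r_i-p_i)\log x,\qquad U_{\rm ISP}=n\varphi(x),\tag{1}$$

where $\varphi(x)=x\log x-x+1$. Since $\varphi'(x)=\log x$, the function $\varphi$ is strictly increasing on $[1,\infty)$, with $\varphi(1)=0$.

In the *non-neutral* regime (superscript $NN$), the efforts are unconstrained and the ISP maximizes each summand separately. This regime therefore consists of $n$ separate copies of (1), each with a single CP. One lemma covers both regimes.

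**Lemma 1.** *Let $n\ge1$. In the game (1), a profile with average offer $x>1$ is an equilibrium if and only if*

$$p_i=\max(r_i-nx\log x,\,0)\quad\text{for all } i.\tag{2}$$

*In that case each $p_i$ is the unique best response to the other offers.*

## III. Symmetric Case

Let $r_1=\dots=r_n=r>1$. For each $n\ge1$, the function $x+nx\log x$ increases strictly from $1$ to $\infty$ on $[1,\infty)$. Hence there is a unique $x_n\in(1,r)$ with

$$x_n+nx_n\log x_n=r.\tag{3}$$

### A. Non-neutral regime

**Corollary 1.** *If $r>1$, the unique optimal offer of each CP is $x_1$. Thus $\beta^{NN}=x_1/r$ and $a^{NN}=x_1-1$.*

### B. Neutral regime

**Corollary 2.** *If $r>1$, there is exactly one equilibrium with positive effort. In it every CP offers $x_n$, so $\beta^N=x_n/r$ and $a^N=x_n-1$.*

These are the contracts found in [1]. Indeed, $w=\log x_n+1/n$ satisfies $we^w=re^{1/n}/n$, so $x_n/r=1/\big(nW(re^{1/n}/n)\big)$. We do not use this formula.

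There may also be equilibria with zero effort. Besides the zero profile listed in [1], these can include asymmetric profiles. An example is $\beta=(1,0,0)$ with $n=3$ and $r=1.2$, where no single CP can raise the average offer above $1$. To cover them too, we let $\beta^N$ denote the average share. At both equilibria considered in [1], this is the common share.

### C. Neutral regime vs Non-neutral regime

The main result is [1, Theorem 3].

**Theorem 1.** *Consider $n\ge2$ identical CPs with rate $r>1$. Every neutral equilibrium satisfies:*

1. $\beta^N<\beta^{NN}$;
2. $a^N<a^{NN}$;
3. $U_i^N<U_i^{NN}$ *for every* $i$;
4. $U_{\rm ISP}^N<U_{\rm ISP}^{NN}$.

The factor $n$ in (3) explains the result. Under neutrality, a CP must raise its offer by $n$ units to gain one more unit of effort. Every CP therefore stops short of the level it would choose alone.

### D. The effect of the number of CPs

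The next result contains [1, Theorem 4]. The unimodality in Part 4 is observed there in plots.

**Theorem 2.** *Fix $r>1$. At the neutral equilibrium with positive effort of $n$ identical CPs, the following hold as $n$ increases.*

1. *The share $\beta^N$ strictly decreases.*
2. *The effort $a^N$ strictly decreases, and the total effort $na^N$ strictly increases.*
3. *Each CP's surplus strictly decreases and tends to $0$.*
4. *The ISP's surplus is unimodal, possibly with its peak at $n=1$. It is eventually strictly decreasing and tends to $0$.*

## IV. Asymmetric Case

Now let $n\ge2$ and $r_1\ge\dots\ge r_n>0$, and call $\mathrm{CP}_1$ *dominant*. We assume $r_1>1$, since otherwise effort is zero in both regimes.

### A. Equilibrium contracts

Put $g(z)=z+z\log z$, and let $y_i=1+a_i^{NN}$. If $r_i\le1$, every offer of $\mathrm{CP}_i$ gives $y_i=1$. Together with Corollary 1, this shows that

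$$g(y_i)=\max(r_i,1),\qquad U_i^{NN}=\max_{z\ge1}\,(r_i-z)\log z.\tag{4}$$

The maximum is attained only at $z=y_i$, because values $z>\max(r_i,1)$ make the expression negative. For the neutral regime we have the following.

**Proposition 1.** *A neutral equilibrium with positive effort exists if and only if $\sum_ir_i>n$, and there is at most one. A neutral equilibrium with zero effort exists if and only if $r_1\le n$.*

In particular, an equilibrium always exists. For $(r_1,r_2)=(1.9,1.8)$ both kinds occur, although [1, Theorem 5] lists only the zero-effort outcome. The comparison below applies to both kinds.

### B. Comparison between Neutral and Non-neutral regimes

**Theorem 3.** *Let $n\ge2$, $r_1\ge\dots\ge r_n>0$ and $r_1>1$. Every neutral equilibrium satisfies:*

1. $U_1^N<U_1^{NN}$;
2. $\sum_iU_i^N<\sum_iU_i^{NN}$;
3. $U_{\rm ISP}^N<U_{\rm ISP}^{NN}$;
4. $SU^N<SU^{NN}$.

Although the CPs lose in total, a weaker CP can gain by free riding.

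**Proposition 2.** *Let $n=2$. At a neutral equilibrium with positive effort and $\beta_2^N=0$, we have $U_2^N>U_2^{NN}$.*

This is the range denoted by $r_1\ge r_1^*$ in [1]. Part 1 of Theorem 3 and Proposition 2 therefore give both assertions of [1, Proposition 2].

## V. Conclusions and Regulatory Issues

The comparison of the two regimes needs no closed-form contracts. For identical CPs it follows from the monotonicity of (3). For unequal CPs it follows from summing the conditions (2) and applying one convexity inequality.

In this model, with at least two CPs and some rate above the unit cost, an equal-effort rule can help a free rider, but the other CPs lose more than it gains and the ISP loses as well. The conclusion concerns the providers' expected surpluses. It does not address consumer surplus, risk premia or a binding participation constraint.

## Appendix

The complete proof of Theorem 1 consists of Subsections A–C.

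### A. Proof of Lemma 1

Fix $i$ and the other offers. Let $m(q)$ be the average offer when $\mathrm{CP}_i$ offers $q$. The set $I=\{q\in[0,r_i]:m(q)>1\}$ is an interval that is relatively open in $[0,r_i]$ and contains $p_i$.

Outside $I$, the CP earns $0$. On $I$, it earns $(r_i-q)\log m(q)$, whose derivative is

$$\frac{r_i-q-n\,m(q)\log m(q)}{n\,m(q)}.$$

The numerator is strictly decreasing on $I$ and negative at $q=r_i$. So $p_i$ is a maximizer on $I$ exactly when the numerator vanishes at $p_i$, or when $p_i=0$ and the numerator is nonpositive there. This is condition (2).

Such a maximizer is unique on $I$. It satisfies $p_i<r_i$, so it earns a positive surplus and also beats every offer outside $I$. ∎

### B. Proof of Corollaries 1 and 2

With equal rates, (2) forces all offers to be equal, and hence equal to their average $x>1$. Condition (2) then reads $x=r-nx\log x$, that is, $x=x_n$. This proves Corollary 2. The case $n=1$, together with the uniqueness of the best response in Lemma 1, is Corollary 1. ∎

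### C. Proof of Theorem 1

By Corollary 2, the neutral level $x$ is either $1$ or $x_n$. Since $n\ge2$, in both cases

$$x+x\log x<r=x_1+x_1\log x_1.$$

Hence $x<x_1$.

*Parts 1 and 2:* We have $\beta^N\le x/r<x_1/r=\beta^{NN}$ and $a^N=x-1<x_1-1=a^{NN}$.

*Part 3:* In both cases $U_i^N=(r-x)\log x$. The CP would earn the same amount in the non-neutral regime by offering $x$. Its unique optimal offer there is $x_1\ne x$, so $U_i^N<U_i^{NN}$.

*Part 4:* We have $U_{\rm ISP}^N=n\varphi(x)<n\varphi(x_1)=U_{\rm ISP}^{NN}$. ∎

### D. Proof of Theorem 2

For $x>1$, the expression $x+nx\log x$ is strictly increasing in both $x$ and $n$. By (3), $x_n$ therefore strictly decreases. Also $t_n:=\log x_n<r/n$, so $t_n\to0$ and $x_n\to1$.

*Part 1:* The share $\beta^N=x_n/r$ strictly decreases with $x_n$.

*Part 2:* So does $a^N=x_n-1$. For $0<t<\log r$, put

$$f(t)=r-e^t,\qquad h(t)=\frac{1-e^{-t}}{t}=\int_0^1e^{-st}\,ds.$$

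Equation (3) says that $nx_nt_n=f(t_n)$. Therefore

$$na^N=nx_n(1-e^{-t_n})=f(t_n)h(t_n).$$

Both $f$ and $h$ are positive and strictly decreasing. Since $t_n$ strictly decreases, $na^N$ strictly increases.

*Part 3:* The function $(r-x)\log x$ vanishes at $1$, and its derivative $(r-x-x\log x)/x$ is positive on $[1,x_1)$. Its values at $x_n$ therefore strictly decrease to $0$.

*Part 4:* We have $U_{\rm ISP}^N=nx_nt_n-na^N=G(t_n)$, where $G=f\cdot(1-h)$. The integral formula gives $h<1$, $h'<0$ and $h''>0$. Also $f>0$, $f'<0$ and $f''<0$. Hence

$$G''=f''(1-h)-2f'h'-fh''<0.$$

Thus $G$ is strictly concave on $(0,\log r)$, and it tends to $0$ at both ends. It strictly increases up to an interior point $t^*$ and strictly decreases after it. Since $t_n$ strictly decreases to $0$, the sequence $G(t_n)$ is unimodal, is strictly decreasing once $t_n\le t^*$, and tends to $0$. ∎

### E. Proof of Proposition 1

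By Lemma 1, the equilibria with positive effort correspond one-to-one to the roots $x>1$ of

$$nx=\sum_i\max(r_i-nx\log x,\,0).$$

The left side increases strictly to infinity, and the right side is continuous and nonincreasing. At $x=1$ they equal $n$ and $\sum_ir_i$, respectively. This proves the first claim.

If $r_1\le n$, no CP can induce positive effort alone, so the zero profile is an equilibrium. If $r_1>n$, any offer in $(n,r_1)$ guarantees $\mathrm{CP}_1$ a positive surplus, so no equilibrium has zero effort. ∎

### F. Proof of Theorem 3

Let $x$ be the neutral level. If $x=1$, all neutral surpluses vanish. All non-neutral surpluses are nonnegative, and those of $\mathrm{CP}_1$ and the ISP are positive because $1<y_1<r_1$. The four claims follow.

Now let $x>1$. By (2), $p_1$ is the largest offer, so $p_1\ge x>0$ and $r_1-p_1=nx\log x$. Also by (2), $r_i-p_i>0$ for each $i\ge2$. Summing over $i$ and using $\sum_ip_i=nx$ gives

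$$\sum_ir_i>n\,g(x).\tag{5}$$

In particular $g(x)<r_1=g(y_1)$, so $x\ne y_1$.

*Part 1:* By (4) and the uniqueness of its maximizer,

$$U_1^N=(r_1-p_1)\log x\le(r_1-x)\log x<U_1^{NN}.$$

*Part 2:* Since $\sum_ip_i=nx$, we have $\sum_iU_i^N=\sum_i(r_i-x)\log x$. By (4), the $i$-th term on the right is at most $U_i^{NN}$, with strict inequality for $i=1$.

*Part 3:* Put $\lambda=\log x/(2+\log x)\in(0,1)$. Then

$$(\varphi-\lambda g)'(z)=\log z-\lambda(2+\log z)=(1-\lambda)(\log z-\log x).$$

So $\varphi-\lambda g$ attains its minimum over $[1,\infty)$ at $x$. Evaluate it at each $y_i$ and sum. Using $g(y_i)\ge r_i$ and (5), we obtain

$$U_{\rm ISP}^{NN}-U_{\rm ISP}^N=\sum_i\big(\varphi(y_i)-\varphi(x)\big)\ge\lambda\sum_i\big(g(y_i)-g(x)\big)>0.$$

*Part 4:* Add Parts 2 and 3. ∎

### G. Proof of Proposition 2

Since $p_2=0$, we have $U_2^N=r_2\log x>0$, and (2) gives $r_2\le2x\log x$. If $r_2\le1$, then $U_2^{NN}=0$ and the claim holds.

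Otherwise $1<y_2<r_2$. Apply the inequality $\log u\le u/e\le u/2$ with $u=y_2/x$:

$$
\begin{aligned}
U_2^{NN}=(r_2-y_2)\log y_2&\le(r_2-y_2)\log x+y_2\,\frac{r_2-y_2}{2x}\\
&<(r_2-y_2)\log x+y_2\log x=U_2^N.
\end{aligned}
$$

This completes the proof. ∎
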